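\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{{\boldsymbol{x}}}

\begin{document}
\title{A Short Proof of the Oracle Inequality for Pairwise Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the oracle inequality of Zhou, Huang, Feng, Wang and Zhou for empirical risk minimization with a Lipschitz pairwise loss over a general hypothesis space. The original argument relies on local complexities and on concentration theorems for empirical processes and degenerate U-processes. Ours uses one symmetrization lemma and one chaining lemma, both proved here. Beyond elementary inequalities such as those of Jensen and Markov, it quotes only Khintchine's inequality. It covers both capacity conditions, gives the same rates, and improves the dependence on the confidence level. In part of the parameter range, one entropy constant carries too small a power in the original statement. We show this by a least squares example and prove the corrected bound.
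\end{abstract}

\section{Introduction}

In ranking, metric learning and AUC maximization, a predictor is evaluated on two observations at a time. Such problems are known as pairwise learning. Their empirical risk averages over all pairs from a sample of size $n$, so its terms are dependent. This dependence is the main obstacle to proving rates faster than $n^{-1/2}$.

Cl\'emen\c{c}on, Lugosi and Vayatis \cite{CLV} obtained fast rates for ranking by writing the empirical risk as an independent sum plus a degenerate U-statistic. They applied localization theory to the first part and proved a tail inequality for the second. Rejchel \cite{Rejchel} treated convex risks, and Lei and Shi \cite{LS} treated regularized kernel methods. Zhou, Huang, Feng, Wang and Zhou \cite[Theorem 1]{Z} established an oracle inequality that requires no convexity and no finite VC-dimension. It involves two covering numbers. One determines the leading term, while the other appears only in a remainder of order $1/n$.

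In this paper, we prove that inequality by elementary means and keep the separate roles of the two covering numbers. The argument has three steps. First, the excess risk is bounded by a convex function of the empirical measure on pairs, so that measure can be replaced by a product of two independent empirical measures. This leaves a linear term and a bilinear term. Second, the substitution $g\mapsto\pm g+\lambda g^2$ turns the variance condition into a quadratic penalty that survives symmetrization. Third, a single chaining bound controls both terms. Localization then amounts to completing a square, and the tail bound follows from Markov's inequality.

\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} states the theorem and compares it, and its proof, with earlier work. Section~\ref{sec:ls} explains why one factor in \cite{Z} must be corrected, and Section~\ref{sec:con} concludes. The whole proof of the theorem is in Appendix~\ref{app:A}. The example is verified in Appendix~\ref{app:B}.

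\section{Learning Setting and Preliminaries}\label{sec:pre}

We follow the notation of \cite{Z}. Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, with $n\ge2$, be independent with law $\rho$ on $\Z=\X\times\Y$, and let $\rho_\bx$ be the law of $X_1$. For a loss $\ell:\R\times\Y\times\Y\to\R^+$ and a predictor $f:\X\times\X\to\R$, write $\ell_f(z,z')=\ell(f(x,x'),y,y')$ and
\[
\E(f)=\bE\,\ell_f(Z_1,Z_2),\qquad
\E_z(f)=\frac1{n(n-1)}\sum_{i\ne j}\ell_f(Z_i,Z_j).
\]
The true predictor $f_\rho$ minimizes $\E$ over all measurable functions. Within the hypothesis space $\cH$, let $f_\cH$ minimize $\E$ and let $\hat f_z$ minimize $\E_z$. The approximation error is $D(\cH)=\E(f_\cH)-\E(f_\rho)$. The letter $C$ denotes an absolute constant that may change between occurrences, and subscripts list the parameters on which a constant may depend. We write $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$.

\begin{assump}\label{as:1}
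For some $\eta>0$, every $f\in\cH\cup\{f_\rho\}$ takes values in $[-\eta,\eta]$.
\end{assump}

\begin{assump}\label{as:2}
For some $K>0$ and all $y,y'\in\Y$, the function $\ell(\cdot,y,y')$ is $K$-Lipschitz on $[-\eta,\eta]$.
\end{assump}

The capacity of $\cH$ is measured in the two seminorms
\[
\|f\|_{L^2_{\rho_\bx\times\mu_n}}^2=\frac1n\sum_{i=1}^n\int f(x,X_i)^2\,d\rho_\bx(x),\qquad
\|f\|_{L^2_{\nu_n}}^2=\frac1{n(n-1)}\sum_{i\ne j}f(X_i,X_j)^2 .
\]
Let $\cN_1(t)$ and $\cN_2(t)$ be the least sizes of a $t$-net of $\cH$ in the first and second seminorm. We assume that one of the next two conditions holds almost surely, for the given $n$.

\begin{assump}\label{as:3}
There are $s_1,s_2\ge e$ and $V_1,V_2>0$ with $\cN_i(t)\le s_it^{-V_i}$ for $0<t<1$ and $i=1,2$.
\end{assump}

\begin{assump}\label{as:4}
There are $s_1',s_2'\ge1$ and $V_1',V_2'\in(0,1)$ with $\log\cN_i(t)\le s_i't^{-V_i'}$ for $0<t<1$ and $i=1,2$.
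\end{assump}

Both conditions extend to $t=1$ because $\cN_i$ is nonincreasing.

\begin{remark}
We state the hypotheses in the form in which the proof in \cite{Z} uses them. The Lipschitz condition is printed there on $[-\|f_\rho\|_\infty,\|f_\rho\|_\infty]$, but it is applied to the values of every $f\in\cH$. The first seminorm is used there as the $L^2$ norm of the product measure, with the square inside the integral. As is implicit in \cite{Z}, suprema over $\cH$ are taken to be measurable, and null sets in the hypotheses do not depend on $f$. Both conventions hold if every member of $\cH$ is a pointwise limit of a sequence from a fixed countable subset.
\end{remark}

\section{Main Results}\label{sec:main}

The following theorem is proved in Appendix~\ref{app:A}.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $\ell_f(z,z')=\ell_f(z',z)$ almost everywhere for $f\in\cH\cup\{f_\rho\}$. Assume that, for some $M>0$ and $\beta\in[0,1]$,
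\begin{equation}\label{eq:var}
\bE\big[(\ell_f-\ell_{f_\rho})^2(Z_1,Z_2)\big]\le M\big(\E(f)-\E(f_\rho)\big)^\beta\qquad\text{for all }f\in\cH.
\end{equation}
Fix $\delta\in(0,1/2)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under Assumption \ref{as:3}, put $v_i=V_i\vee\log s_i$. With probability at least $1-\delta$,
\[
\E(\hat f_z)-\E(f_\rho)\le C_{\eta,K,M}\Big(\frac{v_1\log n+\log(4/\delta)}n\Big)^{\frac1{2-\beta}}+C_{\eta,K}\frac{v_2}n+2D(\cH).
\]
\item Under Assumption \ref{as:4}, with probability at least $1-\delta$,
\[
\E(\hat f_z)-\E(f_\rho)\le C_{\eta,K,M}\bigg(\Big(\frac{s_1'}n\Big)^{\frac2{2+V_1'}}+\frac{\log(4/\delta)}n\bigg)^{\frac1{2-\beta}}+\frac{C_{\eta,K}\,s_2'}{n(1-V_2')}+2D(\cH).
\]
\end{enumerate}
\end{thm}

\begin{remark}[Relation to the original statement]\label{rem:orig}
Put $\gamma=\frac2{(2+V_1')(2-\beta)}$. The right-hand sides in \cite[Theorem 1]{Z} are $(\beta+2)D(\cH)$ plus, respectively,
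\begin{gather}
C_{\eta,K,M,\beta}\Big(\frac{v_1\log n}n\Big)^{\frac1{2-\beta}}\log\frac4\delta+C_{\eta,K}\frac{(v_1\vee v_2)\log^2(2/\delta)}n,\label{eq:olda}\\
C_{\eta,K,M,\beta}\max\Big\{\sqrt{s_1'}\,n^{-\gamma},\Big(\frac{\log n}n\Big)^{\frac1{2-\beta}}\log\frac4\delta\Big\}+C_{\eta,K}\frac{(s_1'\vee s_2')\log^2(2/\delta)}{n\,(1-\max\{V_1',V_2'\})}.\label{eq:oldb}
\end{gather}
The map $x\mapsto x^{1/(2-\beta)}$ is subadditive, and $\log(2/\delta)>1$. Hence part (a) implies the bound \eqref{eq:olda}, and part (b) implies the bound \eqref{eq:oldb} with $(s_1')^\gamma$ in place of $\sqrt{s_1'}$. For $\gamma\le1/2$ this gives \eqref{eq:oldb} as printed. For $\gamma>1/2$ it gives \eqref{eq:oldb} with the first constant multiplied by $(s_1')^{\gamma-1/2}$. In that range the printed bound is false with constants independent of $s_1'$; see Section~\ref{sec:ls}.
\end{remark}

\noindent\textbf{Comparison with related works.}
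The only earlier proof of this theorem that we know is the one in \cite{Z}. Table~\ref{tab:tools} lists its tools and their replacements. The closest related results use similar machinery. Theorem 5 of \cite{CLV} combines a localized risk bound of Massart with the tail inequality \cite[Theorem 11]{CLV}. Lei and Shi \cite{LS}, who measure capacity in the same two seminorms, use local Rademacher averages, peeling and contraction. Quoting such results can shorten a proof, but localized bounds of this kind rest on Talagrand's concentration inequality. The present proof needs no concentration theorem for suprema, contraction principle, peeling or fixed point argument.

\begin{table}[ht]
\centering\small
\begin{tabular}{lp{7.2cm}p{3.8cm}}
\toprule
Term & Proof in \cite{Z} & This paper\\
\midrule
First order & Bousquet's localized concentration theorem, star hulls, a sub-root fixed point, contraction, chaining, Bernstein's inequality & The identity in \eqref{eq:key}, and Lemmas \ref{lem:sym} and \ref{lem:chain} ($k=1$)\\[3pt]
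Second order & The tail inequality \cite[Theorem 11]{CLV}, chaining for chaos, bounds for three auxiliary suprema, covering numbers of degenerate kernels & Lemmas \ref{lem:sym} and \ref{lem:chain} ($k=2$)\\
\bottomrule
\end{tabular}
\caption{Tools used in the two proofs.}\label{tab:tools}
\end{table}

Our ingredients have well-known origins. The decomposition into linear and degenerate parts and the averaging over permutations are due to Hoeffding \cite{H48,H63}. Averaging over splits into two blocks is a standard decoupling device \cite{dG}. Localization by a quadratic penalty, together with the symmetrization in Lemma~\ref{lem:sym}, is the offset method of Liang, Rakhlin and Sridharan \cite{LRS}. For pointwise losses, related arguments under variance conditions appear in \cite{ZH,BGS}, and \cite{KRV} obtains exponential tails from offsets by contraction and an exponential Efron--Stein inequality. Lemma~\ref{lem:chain} is a ratio form of Dudley's chaining bound \cite{Dudley}. Chaining was applied to degenerate U-processes by Nolan and Pollard \cite{NP} and Sherman \cite{Sherman}; see \cite{Dirksen,MY} for later moment versions. Our contribution is the combination: the quadratic term is absorbed into the function class, after which one moment bound handles both orders.

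\section{Sharpness for pairwise least squares regression}\label{sec:ls}

We now justify the correction in Remark~\ref{rem:orig}, using the loss $\ell(t,y,y')=(t-y+y')^2$. The next result is proved in Appendix~\ref{app:B} and plays no part in the proof of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:ex}
Fix $V\in(0,1)$ and an integer $L\ge1$. For each sufficiently large multiple $n$ of $L$, there is a pairwise least squares problem satisfying the hypotheses of Theorem~\ref{thm:main}(b), for every $\beta\in[0,1]$, with
\[
\eta=1,\quad K=6,\quad M=25,\quad V_1'=V_2'=V,\quad s_1'=s_2'=nL^{-1-V/2},\quad D(\cH)=0,
\]
such that $\E(\hat f_z)-\E(f_\rho)=1/(8L)$ with probability tending to $1$ as $n\to\infty$.
\end{prop}

Suppose that $\gamma>1/2$ and take $\delta=1/4$. In these examples $\sqrt{s_1'}\,n^{-\gamma}\le n^{1/2-\gamma}\to0$. Thus \eqref{eq:oldb} tends to $CL^{-1-V/2}/(1-V)$, which is less than $1/(8L)$ for large $L$. The printed bound therefore fails whenever $\gamma>1/2$. On the other hand, $(s_1'/n)^{2/(2+V)}=1/L$. For $\beta=1$, the leading term in Theorem~\ref{thm:main}(b) is therefore attained up to a constant.

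\section{Conclusion}\label{sec:con}

The oracle inequality for pairwise learning follows from convexity, symmetrization and one chaining estimate. The argument treats both capacity conditions together, and it yields a bound for general entropy functions, stated in \eqref{eq:general}. It also shows that $s_1'$ enters the rate through the ratio $s_1'/n$. The results of \cite{Z} on deep ReLU networks use only part (a), so the correction to part (b) does not affect them.

\appendix

\section{Proofs for the oracle inequality}\label{app:A}

We write $\pi h=\int h\,d\pi$ for a signed measure $\pi$, and $\|W\|_p=(\bE|W|^p)^{1/p}$ for a random variable $W$. Throughout, $p\ge2$, and $H_1,H_2$ are nonrandom nonincreasing functions on $(0,1]$ with $\log\cN_i\le H_i$ almost surely. We may assume that $M\ge1$. Put $b=\max\{1,3K,2K\eta\}$ and
\[
q_f=\frac{\ell_f-\ell_{f_\rho}}b,\qquad g_f(z)=\int q_f(z',z)\,d\rho(z'),\qquad \Delta_f=\rho g_f=\frac{\E(f)-\E(f_\rho)}b .
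\]
Assumptions \ref{as:1} and \ref{as:2}, condition \eqref{eq:var} and Jensen's inequality give, for $f,f'\in\cH$,
\begin{equation}\label{eq:basic}
|q_f|\le1,\qquad |q_f-q_{f'}|\le\tfrac13|f-f'|,\qquad 0\le\Delta_f\le1,\qquad \rho g_f^2\le M\Delta_f^\beta .
\end{equation}

For a probability measure $\pi$ on $\Z\times\Z$, define the convex function
\[
\Phi(\pi)=\sup_{f\in\cH}\big(|\pi q_f-\Delta_f|-\tfrac13\Delta_f\big)_+ .
\]
Let $U=\frac1{n(n-1)}\sum_{i\ne j}\delta_{(Z_i,Z_j)}$. Since $\hat f_z$ minimizes $Uq_f$ over $\cH$, we have
$\frac23\Delta_{\hat f_z}-\Phi(U)\le Uq_{\hat f_z}\le Uq_{f_\cH}\le\frac43\Delta_{f_\cH}+\Phi(U)$. Therefore
\begin{equation}\label{eq:erm}
\Delta_{\hat f_z}\le2\Delta_{f_\cH}+3\Phi(U).
\end{equation}

Put $m=\lfloor n/2\rfloor\ge n/3$. Let $P$ and $Q$ be the empirical measures of $Z_1,\dots,Z_m$ and of $Z_{m+1},\dots,Z_{2m}$. The average of $P\otimes Q$ over all permutations of the sample is $U$, and each permutation preserves the law of the sample. Convexity and Minkowski's inequality thus give $\|\Phi(U)\|_p\le\|\Phi(P\otimes Q)\|_p$. Since $q_f$ is symmetric, almost surely
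\[
(P\otimes Q)q_f-\Delta_f=(P-\rho)g_f+(Q-\rho)g_f+\big((P-\rho)\otimes(Q-\rho)\big)q_f .
\]
As $P$ and $Q$ have the same law, it follows that
\begin{equation}\label{eq:split}
\|\Phi(U)\|_p\le2\|S_1\|_p+\|S_2\|_p,
\end{equation}
where
\[
S_1=\sup_{f\in\cH}\big(|(P-\rho)g_f|-\tfrac16\Delta_f\big)_+,\qquad
S_2=\sup_{f\in\cH}\big|\big((P-\rho)\otimes(Q-\rho)\big)q_f\big| .
\]

\subsection{Symmetrization and chaining}

Let $\epsilon_i,\epsilon_j'$ be independent uniform signs, independent of the sample. For a vector $a\in\R^m$ (the case $k=1$) or a matrix $a\in\R^{m\times m}$ (the case $k=2$), let $|a|_m$ be the root mean square of its $m^k$ entries. Put, respectively,
\[
R(a)=\frac1m\sum_{i=1}^m\epsilon_ia_i,\qquad R(a)=\frac1{m^2}\sum_{i,j=1}^m\epsilon_i\epsilon_j'a_{ij}.
\]

\begin{lemma}\label{lem:sym}
Let $h$ range over a uniformly bounded class of functions on $\Z$, and put $a_h=(h(Z_i))_{i\le m}$. For every $c\ge0$,
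\[
\Big\|\sup_h\big(|(P-\rho)h|-c(P+\rho)h^2\big)_+\Big\|_p\le2\Big\|\sup_h\big(|R(a_h)|-c|a_h|_m^2\big)_+\Big\|_p .
\]
\end{lemma}

\begin{proof}
Let $P'$ and $a_h'$ be formed from an independent copy $(Z_i')_{i\le m}$. Since $\bE P'=\rho$, Jensen's inequality shows that replacing $\rho$ by $P'$ does not decrease the left side. Now exchange $Z_i$ and $Z_i'$ whenever $\epsilon_i=-1$. This preserves the joint law and the value $(P+P')h^2=|a_h|_m^2+|a_h'|_m^2$, and it turns $(P-P')h$ into $R(a_h)-R(a_h')$. The resulting supremum is at most the sum of two copies of the supremum on the right.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $k\in\{1,2\}$ and $r>0$. Suppose that $T\subset\R^{m^k}$ has, for each $t\in(0,r]$, a $t$-net in $|\cdot|_m$ of size at most $e^{H(t)}$, where $H$ is nonincreasing. Then
\[
\xi=\sup_{a\in T}\frac{|R(a)|}{|a|_m+r}\qquad\text{satisfies}\qquad
\|\xi\|_p\le\frac Cr\int_0^r\Big(\frac{p+H(t)}m\Big)^{k/2}dt .
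\]
\end{lemma}

\begin{proof}
Khintchine's inequality (see \cite{Haagerup}) states that $\|\sum_i\epsilon_ic_i\|_u^2\le u\sum_ic_i^2$ for real $c_i$ and $u\ge2$. Applying it to $\epsilon$, and then to $\epsilon'$ after Minkowski's inequality, gives
\[
\Big\|\sum_{i,j}\epsilon_i\epsilon_j'a_{ij}\Big\|_u^2\le u\,\Big\|\sum_i\Big(\sum_j\epsilon_j'a_{ij}\Big)^2\Big\|_{u/2}\le u^2\sum_{i,j}a_{ij}^2 .
\]
Thus $\|R(a)\|_u\le(u/m)^{k/2}|a|_m$ for both values of $k$.

For $j\ge0$, put $t_j=2^{-j}r$ and take a $t_j$-net $T_j$ of size at most $e^{H(t_j)}$. Let $A_0=T_0$, and let $A_j=\{v-w:v\in T_j,\ w\in T_{j-1}\}$ for $j\ge1$, so that $\#A_j\le e^{2H(t_j)}$. Put $\xi_j=\max_{v\in A_j}|R(v)|/|v|_m$, with $0/0=0$. Taking $u=p+2H(t_j)$ and bounding a maximum of $u$th powers by their sum, we get
\[
\|\xi_j\|_p\le\|\xi_j\|_u\le(\#A_j)^{1/u}\Big(\frac um\Big)^{k/2}\le e\Big(\frac{p+2H(t_j)}m\Big)^{k/2}.
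\]
Given $a\in T$, choose $a^{(j)}\in T_j$ within distance $t_j$ of $a$. Then $a=a^{(0)}+\sum_{j\ge1}(a^{(j)}-a^{(j-1)})$, with $|a^{(0)}|_m\le|a|_m+r$ and $|a^{(j)}-a^{(j-1)}|_m\le3\cdot2^{-j}r$. Since $R$ is linear, $\xi\le3\sum_{j\ge0}2^{-j}\xi_j$. Take $L^p$ norms, and use $2^{-j}=2(t_j-t_{j+1})/r$ together with $H(t_j)\le H(t)$ for $t\in[t_{j+1},t_j]$.
\end{proof}

\subsection{Upper bound for $S_1$}

\begin{lemma}\label{lem:S1}
Let $r\in(0,1]$, and define $\tau$ by
\begin{equation}\label{eq:tau}
\tau^{2-\beta}=r^2+\frac pn+\frac1n\Big(\frac1r\int_0^r\sqrt{H_1(t)}\,dt\Big)^2 .
\end{equation}
If $\tau\le1$, then $\|S_1\|_p\le CM\tau$.
\end{lemma}

\begin{proof}
Put $\lambda=\tau^{1-\beta}/(12M)\le1/12$. By \eqref{eq:basic},
\[
2\lambda\,\rho g_f^2\le\tfrac16\tau^{1-\beta}\Delta_f^\beta\le\tfrac16(\tau+\Delta_f).
\]
Fix $\sigma\in\{-1,1\}$ and let $h_f=\sigma g_f+\lambda g_f^2$. The map $x\mapsto\sigma x+\lambda x^2$ vanishes at $0$ and is $\frac76$-Lipschitz on $[-1,1]$. Hence $h_f^2\le2g_f^2$ and $(h_f-h_{f'})^2\le2(g_f-g_{f'})^2$. We obtain
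\begin{align}
\sigma(P-\rho)g_f-\tfrac16\Delta_f-\tfrac16\tau
&\le\sigma(P-\rho)g_f-2\lambda\,\rho g_f^2\notag\\
&=(P-\rho)h_f-\lambda(P+\rho)g_f^2\label{eq:key}\\
&\le(P-\rho)h_f-\tfrac\lambda2(P+\rho)h_f^2 .\notag
\end{align}
Put $a_f=(h_f(Z_i))_{i\le m}$, which also depends on $\sigma$. Lemma~\ref{lem:sym} with $c=\lambda/2$ gives
\begin{equation}\label{eq:offset}
\|S_1\|_p\le\frac\tau6+2\sum_{\sigma=\pm1}\Big\|\sup_{f\in\cH}\big(|R(a_f)|-\tfrac\lambda2|a_f|_m^2\big)_+\Big\|_p .
\end{equation}
By \eqref{eq:basic} and Jensen's inequality,
\[
|a_f-a_{f'}|_m^2\le2P(g_f-g_{f'})^2\le\frac{2n}{9m}\|f-f'\|^2_{L^2_{\rho_\bx\times\mu_n}}\le\|f-f'\|^2_{L^2_{\rho_\bx\times\mu_n}} .
\]
Conditionally on the sample, Lemma~\ref{lem:chain} therefore applies to $T=\{a_f:f\in\cH\}$ with $k=1$, $H=H_1$ and exponent $2p$. Its bound is nonrandom, and it yields $\|\xi^2\|_p=\|\xi\|_{2p}^2\le C\tau^{2-\beta}$. Completing the square,
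\[
|R(a_f)|-\frac\lambda2|a_f|_m^2\le\xi\,(|a_f|_m+r)-\frac\lambda2|a_f|_m^2\le\frac{\xi^2}{2\lambda}+r\xi\le\frac{\xi^2+r^2}\lambda .
\]
Since $r^2\le\tau^{2-\beta}$, inequality \eqref{eq:offset} gives $\|S_1\|_p\le\tau/6+C\tau^{2-\beta}/\lambda\le CM\tau$.
\end{proof}

\subsection{Upper bound for $S_2$}

\begin{lemma}\label{lem:S2}
We have $\|S_2\|_p\le\frac Cn\big(p+\int_0^1H_2(t)\,dt\big)$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:sym} twice with $c=0$. First condition on the second block, and apply it to $P$ and the functions $z\mapsto(Q-\rho)q_f(z,\cdot)$. Then condition on the first block and on $\epsilon$, and apply it to $Q$, with signs $\epsilon'$, and the functions $z\mapsto\frac1m\sum_i\epsilon_iq_f(Z_i,z)$. This gives
\[
\|S_2\|_p\le4\Big\|\sup_{f\in\cH}|R(a_f)|\Big\|_p,\qquad\text{where now}\quad a_f=\big(q_f(Z_i,Z_{m+j})\big)_{i,j\le m}.
\]
By \eqref{eq:basic}, $|a_f|_m\le1$ and
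\[
|a_f-a_{f'}|_m^2\le\frac{n(n-1)}{9m^2}\|f-f'\|_{L^2_{\nu_n}}^2\le\|f-f'\|_{L^2_{\nu_n}}^2 .
\]
Apply Lemma~\ref{lem:chain} conditionally on the sample, with $k=2$, $H=H_2$ and $r=1$. The claim follows because $|R(a_f)|\le2\xi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Take $p=\log(4/\delta)>2$. For any $r\in(0,1]$, define $\tau$ by \eqref{eq:tau}. We claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:general}
\E(\hat f_z)-\E(f_\rho)\le CbM\tau+\frac{Cb}n\int_0^1H_2(t)\,dt+2D(\cH).
\end{equation}
The left side never exceeds $b$, so we may assume that $\tau\le1$. Then $p/n\le\tau^{2-\beta}\le\tau$. By Markov's inequality, $\Phi(U)\le e\|\Phi(U)\|_p$ outside an event of probability at most $e^{-p}\le\delta$. Now \eqref{eq:general} follows from \eqref{eq:erm}, \eqref{eq:split} and Lemmas \ref{lem:S1} and \ref{lem:S2}. It remains to choose $H_1$, $H_2$ and $r$.

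\smallskip
(a) Take $H_i(t)=v_i\log(e/t)$ and $r=n^{-1/2}$. Then $\int_0^1H_2=2v_2$. By the Cauchy--Schwarz inequality,
\[
\Big(\frac1r\int_0^r\sqrt{H_1}\Big)^2\le\frac1r\int_0^rH_1=v_1\big(2+\tfrac12\log n\big).
\]
Since $v_1\ge1$ and $n\ge2$, we get $\tau^{2-\beta}\le C(v_1\log n+p)/n$.

\smallskip
(b) If $s_1'>n$, the assertion holds because the excess risk is at most $b$. Otherwise take $H_i(t)=s_i't^{-V_i'}$ and $r=(s_1'/n)^{1/(2+V_1')}\le1$. Then $\int_0^1H_2=s_2'/(1-V_2')$ and
\[
\frac1n\Big(\frac1r\int_0^r\sqrt{H_1}\Big)^2=\frac{s_1'r^{-V_1'}}{n(1-V_1'/2)^2}\le4r^2 .
\]
Hence $\tau^{2-\beta}\le5r^2+p/n$. In both cases, substituting into \eqref{eq:general} proves the theorem.
\end{proof}

\section{Proofs for the least squares example}\label{app:B}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Let $X$ be uniform on $[0,1]$, and let $Y$ be an independent uniform sign, so that $f_\rho=0$. Put $J=n/L$ and $\alpha=1/(4\sqrt L)$. Divide $[0,1]$ into $J$ equal intervals. Let $\psi_j$ equal $1$ on the left half of the $j$th interval, $-1$ on its right half, and $0$ elsewhere. Let $\cH$ consist of $0$ and the functions
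\[
f(x,x')=w(x)-w(x'),\qquad w=\alpha\sum_{j=1}^J\sigma_j\psi_j,\quad\sigma\in\{-1,1\}^J .
\]
Then $D(\cH)=0$, and each nonzero $f\in\cH$ has excess risk $\bE f^2=2\alpha^2=1/(8L)$.

We first check the hypotheses. Each $\ell_f$ is symmetric, and Assumptions \ref{as:1} and \ref{as:2} hold with $\eta=1$ and $K=6$. Since $|\ell_f-\ell_0|\le5|f|$ and $\bE f^2\le1$, condition \eqref{eq:var} holds with $M=25$ for every $\beta$. For $t\ge L^{-1/2}$, the set $\{0\}$ is a $t$-net in the uniform norm. For $t<L^{-1/2}$ and $J\ge2$,
\[
\log\cN_i(t)\le\log(2^J+1)\le J\le nL^{-1-V/2}\,t^{-V}.
\]
So Assumption~\ref{as:4} holds with the stated parameters once $n$ is large.

It remains to show that $\hat f_z\ne0$ with probability tending to $1$. Put
\[
B_j=\sum_{i=1}^nY_i\psi_j(X_i),\qquad W=\frac1n\sum_{j=1}^J|B_j|,\qquad\bar Y=\frac1n\sum_{i=1}^nY_i .
\]
We have $\bE B_j^2=L$ and $\bE B_j^4\le L+3L^2\le4L^2$. H\"older's inequality gives $\bE|B_j|\ge(\bE B_j^2)^{3/2}(\bE B_j^4)^{-1/2}\ge\sqrt L/2$, so $\bE W\ge2\alpha$. Let $W^{(i)}$ be $W$ with $Z_i$ replaced by an independent copy. Then $|W-W^{(i)}|\le2/n$, and the Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives $\operatorname{Var}W\le\frac12\sum_i\bE(W-W^{(i)})^2\le2/n$. Also $\bE\bar Y^2=1/n$. By Chebyshev's inequality, $W-|\bar Y|>\alpha$ with probability tending to $1$.

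On this event, choose the signs so that $\sigma_jB_j=|B_j|$. Write $w_i=w(X_i)$, and let $\bar w$ be the mean of the $w_i$. Then $\frac1n\sum_iw_iY_i=\alpha W$ and $|\bar w|\le\alpha$, so
\begin{align*}
\E_z(f)-\E_z(0)&=\frac1{n(n-1)}\sum_{i\ne j}\big[(w_i-w_j)^2-2(w_i-w_j)(Y_i-Y_j)\big]\\
&\le4\alpha^2-\frac{4n}{n-1}\big(\alpha W-\bar w\bar Y\big)<0 .
\end{align*}
Thus $0$ is not an empirical minimizer, and the excess risk of $\hat f_z$ equals $1/(8L)$.
\end{proof}

\end{document}
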